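\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Step}{\mathrm{Step}}

\title{A Short Proof of Polylogarithmic Sampling\\ from Incoherent Logconcave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Song and Vempala showed that Hamiltonian Monte Carlo (HMC) samples a class of smooth, strongly logconcave densities, including incoherent logistic regression, with a number of gradient evaluations polylogarithmic in the dimension and the accuracy. We give a short, self-contained proof of their theorem, with no loss even in the logarithmic factors.

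The proof rests on two observations. (1) For collocation at Gauss--Legendre nodes, a single inequality gives both the contraction of the chain and the accuracy of the ODE solver. (2) This inequality needs only the \emph{stationary} trajectory to be close to a piecewise polynomial. That trajectory is controlled by its initial and final velocities, and both are standard Gaussians.
\end{abstract}

\section{Introduction}

We consider the problem of sampling from the density $\pi\propto e^{-f}$ on $\R^d$, where
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^n\phi_i(a_i^\top x)+\frac m2|x|^2,\qquad \nabla^2f\succeq mI,\qquad m>0,
\end{equation}
and $|\cdot|$ is the Euclidean norm. The standard example is Bayesian logistic regression, with $\phi_i(t)=\log(1+e^{-t})$. Let $A\neq0$ be the matrix with rows $a_i^\top$. Its incoherence is measured by $\tau=\|AA^\top\|_{\infty\to\infty}$.

\paragraph{Hamiltonian Monte Carlo.}
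From a point $y$, exact HMC draws $v$ from $\gamma=\mathcal N(0,I_d)$ and follows the solution of
\begin{equation}\label{eq:hmc}
Y''(t)=-\nabla f(Y(t)),\qquad Y(0)=y,\qquad Y'(0)=v
\end{equation}
for a fixed time. If $\nabla^2 f$ has condition number $\kappa$, Mangoubi and Smith \cite{MS17} showed that $\widetilde O(\kappa^2)$ such steps suffice. An algorithm must also solve the ODE, and this is where the dimension enters. Under an incoherence condition, Mangoubi and Vishnoi \cite{MV18} brought the dependence down to $d^{1/4}$. Lee, Song and Vempala \cite{LSV18} then made it polylogarithmic: for smooth $\phi_i$, their main theorem gives a sampler with $\widetilde O(\kappa^{1.5}+\tau/m)$ gradient evaluations.

Recent bounds for general well-conditioned densities do not imply this theorem. They include $\widetilde O(d^{1/6})$ queries \cite{CCLZ26} and $d^{o(1)}$ queries \cite{Ope26} at constant accuracy, and in that generality $\exp(\Omega(\log^{1/3}d))$ queries are necessary for sampling in total variation \cite{ZS26}.

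The proof in \cite{LSV18} has several separate parts, listed in Table~\ref{tab}. Chen and Vempala \cite{CV19} shortened and sharpened one of them, the contraction of exact HMC, and kept the ODE solver as a black box. We know of no later simplification of the whole argument. So we ask:

\begin{center}
\emph{How much of this machinery does the sampling theorem need?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.3cm}|p{6.6cm}|p{4.9cm}|}
\hline
\textbf{task} & \textbf{in \cite{LSV18}} & \textbf{this paper}\\ \hline
stable integration & Chebyshev basis estimate from \cite{LV17} (Sec.~2.5) & Cauchy--Schwarz (Lemma~\ref{lem:gauss})\\ \hline
solver accuracy and mixing & first-order solver, reduction of order, contraction of exact and of noisy HMC (Secs.~2, 3, App.~B) & one inequality, with its error terms (Lemmas~\ref{lem:contract}, \ref{lem:step})\\ \hline
$\ell_\infty$ bounds & drift and martingale estimates along the chain (Sec.~5.1) & Gaussian velocities at stationarity (Lemmas~\ref{lem:speed}, \ref{lem:stat})\\ \hline
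low-degree solutions & method of majorants (Sec.~5.3, Apps.~A.3, C) & fixed point on a complex disc (Lemma~\ref{lem:poly})\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Results}

Write $W_2$ for the $2$-Wasserstein distance.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $f$ be as in \eqref{eq:f}, with $|\phi_i^{(l)}|\le l!\cdot O(1)^l$ for all $l\ge2$. A point $X$ with $W_2(X,\pi)\le\epsilon/\sqrt m$ can be computed in $\widetilde O(1+\tau/m)$ iterations, each costing $\widetilde O(1)$ evaluations of $\nabla f$ and $\widetilde O(d)$ further time.
\end{theorem}

This contains \cite[Theorem 1.2]{LSV18}. Their formal statement, Theorem 5.7, is recovered in Corollary~\ref{cor:lsv}. The term $\kappa^{1.5}$ has disappeared, as one would expect from \cite{CV19}; our contribution is the proof. We neither use nor reprove the other two theorems of \cite{LSV18}, on general ODEs and on densities with only a Lipschitz gradient.

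The logistic loss satisfies the hypothesis. Indeed $\phi'(z)=-1/(1+e^z)$ has modulus at most $1$ when $|\mathrm{Im}\,z|\le1$, so Cauchy's estimate gives $|\phi^{(l+1)}|\le l!$ on $\R$.

\subsection{Techniques}

As in \cite{LSV18}, the algorithm is HMC with the ODE solved by collocation and Picard iteration. We also take from that paper the use of $\|Ax\|_\infty$ (see also \cite{MV18}), and the idea of choosing the mesh from the current velocity and gradient.

We compare the algorithm directly with an exact HMC chain that starts from $\pi$ and uses the same velocities. With Gauss--Legendre nodes, a step subtracts a \emph{positive} average of gradients, so it contracts for the same reason that gradient descent does. The inequality holds for any two curves, up to their residuals in the collocation equation. We apply it to a Picard iterate and an exact trajectory. Positivity of Gaussian weights is a classical source of stability for Runge--Kutta methods \cite{But75,Wan76}. The co-coercivity inequality that we combine it with was applied to exact HMC in \cite{CV19} and to a randomized integrator in \cite{BM22}. Measuring the local error at the stationary process is familiar from Langevin algorithms \cite{DK19,SZ21}.

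It then remains to bound the speed of the stationary trajectories. Each has a speed controlled by its two endpoint velocities. The initial velocities are independent Gaussians, and so are the final ones. This is in the spirit of Burke's theorem for queues \cite{Bur56} and the forward--backward decomposition of \cite{LZ88}.

Beyond elementary analysis, we use two textbook facts.
\begin{enumerate}
\item[(F1)] On any interval, the $D$-point Gauss--Legendre rule has distinct interior nodes and positive weights, and is exact for polynomials of degree at most $2D-1$.
\item[(F2)] The flow $(y,v)\mapsto(Y(t),Y'(t))$ of \eqref{eq:hmc} preserves $\pi\otimes\gamma$, since it preserves volume and the energy $f(y)+|v|^2/2$.
\end{enumerate}

\paragraph{Outline of paper.}
Section~\ref{sec:ode} defines one step of the algorithm and Section~\ref{sec:contract} shows that it contracts. Section~\ref{sec:sample} bounds the error terms for densities of the form \eqref{eq:f} and proves the theorem.

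\section{ODE Solver with Gaussian Nodes}\label{sec:ode}

We will rescale $f$ so that each trajectory runs for unit time. Fix integers $q,D\ge1$ and cut $[0,1]$ into $q$ equal pieces. Put the $D$-point Gauss--Legendre rule on each piece, and let $t_i,b_i$ be the resulting $qD$ nodes and weights. Let $\mathcal P$ be the space of $\R^d$-valued functions that are polynomials of degree less than $D$ on each piece. For $g:[0,1]\to\R^d$, let $\hat g\in\mathcal P$ interpolate $g$ at the nodes, and define
\[
Jg(t)=\int_0^t(t-s)\hat g(s)\dd s,\qquad
\langle g,h\rangle_\omega=\sum_i\omega_i\,g(t_i)^\top h(t_i),\qquad
\omega_i=2(1-t_i)b_i>0 .
\]
Write $\|\cdot\|_\omega$ for the associated seminorm.

\begin{lemma}[Stable integration]\label{lem:gauss}
We have $\sum_i\omega_i=1$, $Jg(1)=\frac12\sum_i\omega_ig(t_i)$, and $|Jg(t)|\le\frac12\|g\|_\omega$ for all $t\in[0,1]$. In particular $\|Jg\|_\omega\le\frac12\|g\|_\omega$.
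\end{lemma}

\begin{proof}
By (F1), $\int_0^12(1-s)P(s)\dd s=\sum_i\omega_iP(t_i)$ whenever $P$ is a polynomial of degree at most $2D-2$ on each piece. Taking $P=1$ and $P=\hat g$ gives the two identities. Cauchy--Schwarz and the choice $P=|\hat g|^2$ give $2|Jg(t)|\le\int_0^12(1-s)|\hat g(s)|\dd s\le\|g\|_\omega$.
\end{proof}

Given a position $x$ and a velocity $v$, define an operator on curves $X:[0,1]\to\R^d$ by
\[
\T_xX(t)=x+tv-J[\nabla f(X)](t).
\]
One step of the algorithm applies it $D+1$ times to the constant curve $X_0\equiv x$:
\[
\Step(x,v,q)=(\T_x^{D+1}X_0)(1).
\]
Only the values at the nodes and at $t=1$ are computed. Since $Jg(t)=t\int_0^t\hat g(s)\dd s-\int_0^ts\hat g(s)\dd s$, running sums over the pieces give all of them in $O(dqD^2)$ operations. Hence
\begin{equation}\label{eq:cost}
\text{$\Step$ costs $O(qD^2)$ gradients, in $D+1$ parallel rounds, and $O(dqD^3)$ further time.}
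\end{equation}
As in \cite{LSV18}, arithmetic is exact and the integration constants for one interval, which depend only on $D$, are precomputed.

\section{Contraction Bound for Approximate Trajectories}\label{sec:contract}

In this section $f$ is any $C^2$ function with $0\prec mI\preceq\nabla^2f\preceq\frac14I$. The operators $\T_x$ and $\T_y$ use the same velocity $v$.

\begin{lemma}[Contraction up to residuals]\label{lem:contract}
For all points $x,y$ and all curves $X,Y$,
\[
|\T_xX(1)-\T_yY(1)|\le\Big(1-\frac m4\Big)|x-y|+2\|X-\T_xX\|_\omega+2\|Y-\T_yY\|_\omega .
\]
\end{lemma}

\begin{proof}
Put $U=X-Y$, $G=\nabla f(X)-\nabla f(Y)$ and $W=U+JG$. At each time $G=HU$, where $H$ is an average of Hessians, so $H\succeq mI$ and $H^2\preceq\frac14H$. Together with Lemma~\ref{lem:gauss}, this gives
\[
\langle U,G\rangle_\omega\ge m\|U\|_\omega^2,\qquad
\|G\|_\omega^2\le\tfrac14\langle U,G\rangle_\omega,\qquad
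\|W\|_\omega\le\tfrac98\|U\|_\omega .
\]
Expanding the square,
\begin{align*}
\|W-\tfrac12G\|_\omega^2
&=\|W\|_\omega^2-\langle U,G\rangle_\omega-\langle JG,G\rangle_\omega+\tfrac14\|G\|_\omega^2\\
&\le\|W\|_\omega^2-\langle U,G\rangle_\omega+\tfrac34\|G\|_\omega^2\\
&\le\|W\|_\omega^2-\tfrac{13}{16}m\|U\|_\omega^2
\;\le\;(1-\tfrac m2)\|W\|_\omega^2 .
\end{align*}
Now $W=x-y+R$ with $R=(X-\T_xX)-(Y-\T_yY)$. By Lemma~\ref{lem:gauss}, the vector $\T_xX(1)-\T_yY(1)$ is the $\omega$-average of $x-y-\frac12G=W-\frac12G-R$. Its length is therefore at most
\[
(1-\tfrac m4)\|W\|_\omega+\|R\|_\omega\le(1-\tfrac m4)|x-y|+2\|R\|_\omega .\qedhere
\]
\end{proof}

\begin{lemma}[Numerical step against exact step]\label{lem:step}
Let $Y$ solve \eqref{eq:hmc}, and suppose that $|\nabla f(Y)-p|\le\eta$ on $[0,1]$ for some $p\in\mathcal P$. If $8^{-D}\le m/2$, then for every $x$,
\[
|\Step(x,v,q)-Y(1)|\le\Big(1-\frac m8\Big)|x-y|+3\eta+2\cdot8^{-D}\big(|v|+|\nabla f(y)|\big).
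\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}, $\T_x$ is $\frac18$-Lipschitz in $\|\cdot\|_\omega$. So $X=\T_x^DX_0$ satisfies
\[
\|X-\T_xX\|_\omega\le8^{-D}\|X_0-\T_xX_0\|_\omega
\le8^{-D}\big(|v|+\tfrac12|\nabla f(y)|+\tfrac18|x-y|\big).
\]
For the exact trajectory, put $g=\nabla f(Y)-p$. Since $\hat p=p$,
\[
|Y(t)-\T_yY(t)|=\Big|Jg(t)-\int_0^t(t-s)g(s)\dd s\Big|\le\eta\qquad\text{for }t\in[0,1].
\]
Insert both bounds in Lemma~\ref{lem:contract} and add $|\T_yY(1)-Y(1)|\le\eta$.
\end{proof}

Note that nothing is assumed about the trajectory that starts at $x$.

\section{Sampling from Incoherent Loss Functions}\label{sec:sample}

From now on $f$ has the form \eqref{eq:f}, and for some $M,r>0$,
\begin{equation}\label{eq:cauchy}
|\phi_i^{(l+1)}(s)|\le M\,l!\,r^{-l}\qquad\text{for all } i\in[n],\ l\ge1,\ s\in\R .
\end{equation}
Replacing $f(x)$ by $f(cx)$ multiplies $m$ and $\tau$ by $c^2$. It leaves $\sqrt m\,W_2$ and the value of $|\nabla f|^2/m$ at the starting point unchanged. We may therefore normalize so that
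\begin{equation}\label{eq:scale}
m+4M\tau/r=1/4 .
\end{equation}

\subsection{Lipschitz constant of the gradient}

Define a norm on $\CC^d$ and a tube around $\R^d$ by
\[
\|z\|=\max\Big\{\frac{\|Az\|_\infty}{\sqrt\tau},\frac{|z|}{\sqrt d}\Big\},\qquad
\Omega=\{z:\|\mathrm{Im}\,z\|\le\rho\},\qquad\rho=\frac r{2\sqrt\tau}.
\]
An operator norm bounds every eigenvalue, so $\|A\|_{2\to2}^2\le\tau$. It follows that
\begin{equation}\label{eq:norms}
|a_i|^2\le\tau,\qquad\sum_i|a_i|^2=\mathrm{tr}(A^\top A)\le d\tau,\qquad\|z\|\le|z|\le\sqrt d\,\|z\|.
\end{equation}

\begin{lemma}[Lipschitz bound on the tube]\label{lem:lip}
The map $\nabla f$ extends holomorphically to a neighborhood of $\Omega$. On $\Omega$ it is $\frac14$-Lipschitz for both $|\cdot|$ and $\|\cdot\|$. In particular, Section~\ref{sec:contract} applies to $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:cauchy} and Taylor's theorem, $\phi_i'$ equals its Taylor series within distance $r$ of each real point. These series extend it to the strip $|\mathrm{Im}\,s|<r$. For $|\mathrm{Im}\,s|\le r/2$ they give $|\phi_i''(s)|\le\frac Mr\sum_{l\ge1}l2^{1-l}=4M/r$. So on the convex set $\Omega$, the Jacobian of $\nabla f$ is $mI+A^\top\Delta A$, where $\Delta$ is diagonal with entries of modulus at most $4M/r$. Finally,
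\[
|A^\top\Delta Au|\le\frac{4M\tau}r|u|,\qquad\|AA^\top\Delta Au\|_\infty\le\frac{4M\tau}r\|Au\|_\infty ,
\]
and \eqref{eq:scale} gives the claim.
\end{proof}

\subsection{Speed of the dynamic}

Give phase space the norm $\|(y,v)\|=\|y\|+\|v\|$. Equation \eqref{eq:hmc} says that $Z=(Y,Y')$ solves $Z'=F(Z)$, where $F(y,v)=(v,-\nabla f(y))$ is $1$-Lipschitz on $\Omega\times\CC^d$. Define the \emph{speed}
\[
\sigma(y,v)=\|F(y,v)\|=\|v\|+\|\nabla f(y)\| .
\]

\begin{lemma}[Endpoint velocities control the speed]\label{lem:speed}
Let $Y$ solve \eqref{eq:hmc}, and put $\sigma=\sigma(y,v)$ and $w=Y'(1)$. Then $\|F(Z(t))\|\le3\sigma$ for $t\in[0,1]$, and $\sigma\le4(\|v\|+\|w\|)$.
\end{lemma}

\begin{proof}
Since $\|Z''\|\le\|Z'\|$, Gr\"onwall's inequality gives $\|Z'(t)\|\le e^t\sigma\le3\sigma$. Hence $\|\nabla f(Y(t))-\nabla f(y)\|\le\frac34\sigma t$. Since $v-w=\int_0^1\nabla f(Y(t))\dd t$, we get $\|\nabla f(y)\|\le\|v\|+\|w\|+\frac38\sigma$. Thus $\frac58\sigma\le2\|v\|+\|w\|$.
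\end{proof}

Let $y_0\sim\pi$ and $v_0,v_1,\ldots\sim\gamma$ be independent. Let $(y_{j+1},w_j)$ be the image of $(y_j,v_j)$ under the exact flow at time $1$, and put $\sigma_j=\sigma(y_j,v_j)$. This chain appears only in the analysis.

\begin{lemma}[Speed of the stationary chain]\label{lem:stat}
Every $y_j$ has law $\pi$, and for every finite set $S$ of indices,
\[
\E\exp\Big(\frac18\sum_{j\in S}\sigma_j\Big)\le(6d)^{|S|}.
\]
\end{lemma}

\begin{proof}
By induction, $(w_0,\dots,w_{j-1},y_j)$ has law $\gamma^{\otimes j}\otimes\pi$: append the independent vector $v_j$ and apply (F2) to the pair $(y_j,v_j)$. So the $w_j$, like the $v_j$, form an i.i.d.\ sequence with law $\gamma$. By Lemma~\ref{lem:speed} and Cauchy--Schwarz, the expectation is at most $(\E e^{\|v\|})^{|S|}$ with $v\sim\gamma$.

A scalar standard Gaussian $\xi$ has $\E e^{\xi^2/4}=\sqrt2$. Convexity gives $\E e^{|v|^2/(4d)}\le\sqrt2$, and also $\E e^{\alpha\xi^2/4}-1\le\alpha(\sqrt2-1)$ for $\alpha\in[0,1]$. Taking $\alpha=|a_i|^2/\tau$ and using \eqref{eq:norms},
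\[
\E e^{\|v\|^2/4}\le\E e^{|v|^2/(4d)}+\sum_i\big(\E e^{(a_i^\top v)^2/(4\tau)}-1\big)\le\sqrt2+d(\sqrt2-1)\le2d .
\]
Since $u\le1+u^2/4$, we conclude that $\E e^{\|v\|}\le2ed\le6d$.
\end{proof}

\subsection{Low-degree approximation}

\begin{lemma}[Piecewise polynomial approximation]\label{lem:poly}
Let $Y$ solve \eqref{eq:hmc} and put $\sigma=\sigma(y,v)$. If $q\ge2+6\sigma/\rho$, then some $p\in\mathcal P$ satisfies $|\nabla f(Y)-p|\le12\sqrt d\,\sigma2^{-D}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $t_*$ be the midpoint of a piece, and let $B$ be the closed complex ball of radius $6\sigma/q\le\min\{\rho,3\sigma\}$ around $Z(t_*)$. Then $B\subset\Omega\times\CC^d$, and $\|F\|\le6\sigma$ on $B$ by Lemma~\ref{lem:speed}. Consider the holomorphic maps $\zeta$ from the disc $|t-t_*|<1/q$ to $B$, with the supremum metric. The operator
\[
\zeta\mapsto Z(t_*)+\int_{t_*}^tF(\zeta(s))\dd s
\]
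sends this complete space to itself and has Lipschitz constant at most $1/q\le\frac12$. Its fixed point solves the ODE, so it agrees with $Z$ at real times.

Thus $\nabla f(Y)$ extends holomorphically to the disc, with Euclidean norm at most $6\sqrt d\,\sigma$. By Cauchy's estimate, its $l$-th Taylor coefficient at $t_*$ has norm at most $6\sqrt d\,\sigma q^l$. On the piece we have $|t-t_*|\le1/(2q)$, so the terms with $l\ge D$ contribute at most $12\sqrt d\,\sigma2^{-D}$.
\end{proof}

For any $q$, the choice $p=0$ has error at most $3\sqrt d\,\sigma$. So if $8^{-D}\le m/2$, Lemma~\ref{lem:step} gives, for all $x,y,v,q$,
\begin{equation}\label{eq:onestep}
|\Step(x,v,q)-Y(1)|\le\Big(1-\frac m8\Big)|x-y|+38\sqrt d\,\sigma\beta,\qquad
\beta=\begin{cases}2^{-D}&\text{if }q\ge2+6\sigma/\rho,\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Main result}

An evaluation of $\nabla f$ consists of one evaluation of $\phi'=(\phi_i')_{i\le n}$ and one multiplication by each of $A$ and $A^\top$. We count the computation of $\|Az\|_\infty$ as one evaluation as well.

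\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Assume \eqref{eq:f} and \eqref{eq:cauchy}. Let $x^{(0)}\in\R^d$ and $0<\epsilon\le1$, and put
\begin{gather*}
K=1+\frac{M\tau}{mr},\qquad\Lambda=\log\frac{4dK}\epsilon,\qquad\Lambda_0=\log\Big(2+\frac{|\nabla f(x^{(0)})|^2}m\Big),\\
k=K+\sqrt{\frac{K\tau}{mr^2}}\,\log(2dK\Lambda).
\end{gather*}
Algorithm~\ref{alg} returns a point $X$ with $W_2(X,\pi)\le\epsilon/\sqrt m$. On every run it uses $O(K\Lambda_0+k\Lambda^3)$ evaluations, in $O(K\Lambda_0+K\Lambda^2)$ parallel rounds, and $O(d(K\Lambda_0+k\Lambda^4))$ further time.
\end{theorem}

In the algorithm, $s_j$ is a guess at an upper bound for the unseen speed $\sigma_j$, and $C$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{HMC with Gaussian collocation, for $f$ normalized by \eqref{eq:scale}}\label{alg}
\begin{algorithmic}[1]
\State Set $D=\lceil C\Lambda\rceil$, $N=\lceil D/m\rceil$ and $\ell=\log(dN)$.
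\State From $x^{(0)}$, repeat $x\gets x-\nabla f(x)$ until $|\nabla f(x)|\le1$. Call the result $x_0$.
\For{$j=0,\dots,N-1$}
\State Draw $v_j\sim\gamma$.
\State Set $s_j=D$ if $j<16\ell/m$, and $s_j=\sigma(x_j,v_j)+1$ otherwise.
\State Set $q_j=\lceil2+6s_j/\rho\rceil$ if $s_0+\dots+s_j\le30N\ell$, and $q_j=1$ otherwise. \Comment{budget}
\State Set $x_{j+1}=\Step(x_j,v_j,q_j)$.
\EndFor
\State \Return $X=x_N$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
By \eqref{eq:scale}, $4K\le1/m\le16K$. So $d$, $1/m$ and $1/\epsilon$ are all at most $e^{2\Lambda}$. Given any small absolute constant $c>0$, we can therefore choose $C$ so that
\begin{equation}\label{eq:C}
N\ge20,\qquad8^{-D}\le m/2,\qquad(dN)^2e^{-D/32}\le c\,\epsilon .
\end{equation}

\textbf{Cost:}
Each gradient step in line 2 multiplies $|\nabla f|$ by at most $1-m$, so there are $O(K\Lambda_0)$ of them. The budget guarantees $\sum_jq_j\le3N+180N\ell/\rho$. We have $N=O(K\Lambda)$, $\ell=O(\log(2dK\Lambda))$ and $\rho^{-2}=4\tau/r^2\le\tau/(Kmr^2)$. Hence $\sum_jq_j=O(k\Lambda)$, and \eqref{eq:cost} gives the stated costs.

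\textbf{Coupling:}
Run the stationary chain $(y_j)$ with the algorithm's velocities $v_j$. Strong convexity gives $|x_0-y_0|\le|\nabla f(x_0)-\nabla f(y_0)|/m\le(1+\sqrt d\,\sigma_0)/m$. Inequality \eqref{eq:onestep} is deterministic, so it applies however $q_j$ was chosen. Writing $\beta_i$ for the value of $\beta$ at step $i$, we get
\begin{equation}\label{eq:unroll}
|x_j-y_j|\le e^{-mj/8}\,\frac{1+\sqrt d\,\sigma_0}m+38\sqrt d\sum_{i<j}\sigma_i\beta_i .
\end{equation}
Let $\mathcal E$ be the event that $\max_{j<N}\sigma_j\le D$ and $\sum_{j<N}\sigma_j\le8N\ell$. By Lemma~\ref{lem:stat} and Markov's inequality,
\[
\Pr[\mathcal E^c]\le6dNe^{-D/8}+(6/N)^N\le7dNe^{-D/8}.
\]

\textbf{On $\mathcal E$, every mesh is fine enough:}
Call $j$ \emph{early} if $j<16\ell/m$ and \emph{late} otherwise. We show by induction that $\beta_j=2^{-D}$ for all $j<N$, and that $s_j\le\sigma_j+2$ for late $j$. If $j$ is early, then $s_j=D\ge\sigma_j$. If $j$ is late, then \eqref{eq:unroll}, the induction hypothesis and \eqref{eq:C} give
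\[
|x_j-y_j|\le(dN)^{-2}\cdot2\sqrt d\,N+38\sqrt d\,ND2^{-D}\le1 .
\]
So $|\sigma(x_j,v_j)-\sigma_j|\le|\nabla f(x_j)-\nabla f(y_j)|\le1$, that is, $\sigma_j\le s_j\le\sigma_j+2$. In the sum $s_0+\dots+s_j$, the early indices contribute at most $(17\ell/m)D\le17N\ell$ and the late ones at most $8N\ell+2N$. The budget is therefore respected, and $q_j\ge2+6\sigma_j/\rho$. This completes the induction.

\textbf{Accuracy:}
We have shown that $\beta_j\le2^{-D}+1_{\mathcal E^c}$. Lemma~\ref{lem:stat} gives $\E\sigma_j^4=O(d)$. Take $L^2$ norms in \eqref{eq:unroll} with $j=N$, and bound each $\sigma_i1_{\mathcal E^c}$ by Cauchy--Schwarz:
\[
\big(\E|x_N-y_N|^2\big)^{1/2}=O\Big(d^{3/4}N\big(e^{-D/8}+\Pr[\mathcal E^c]^{1/4}\big)\Big)=O\big((dN)^2e^{-D/32}\big).
\]
By \eqref{eq:C} this is at most $\epsilon\le\epsilon/\sqrt m$. Since $y_N\sim\pi$, the theorem follows.
\end{proof}

\begin{remark}
Lines 5 and 6 serve only to save a logarithm. With the fixed choice $q_j=\lceil2+6D/\rho\rceil$, the induction is unnecessary, and the theorem holds with $\Lambda$ in place of $\log(2dK\Lambda)$ in $k$. For constant $M$ and $r$ we have $1/\rho=O(1)$, so this version already proves Theorem~\ref{thm:informal}.
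\end{remark}

Finally, we check the bounds in the form stated by Lee, Song and Vempala.\footnote{Their $m_2$ is our $m$. We state the conclusion in $W_2$, as in their Theorem 1.2 and their proof. The assumption $\nabla^2f\succeq mI$ enters their argument through their Theorem 3.2 and Lemma 5.1.} Below, $\lesssim$ and $\asymp$ hide absolute constants, and logarithms in complexity bounds are read as at least $1$.

\begin{corollary}[{\cite[Theorem 5.7]{LSV18}}]\label{cor:lsv}
In the setting of Theorem~\ref{thm:main}, suppose that $\nabla^2f\preceq\kappa mI$, and let
\begin{gather*}
k_*\asymp\kappa^{1.5}+\frac{M\tau}{mr}\log(dN_*)+\frac\tau{mr^2}\log^2(dN_*),\qquad
N_*\asymp k_*\log\Big(\frac{k_*}\epsilon\Big(\frac{|\nabla f(x^{(0)})|^2}m+d\Big)\Big),\\
\delta\asymp\frac1r\sqrt{\frac{\lambda_{\min}(A^\top A)}{nm}}\cdot\frac\epsilon{k_*}.
\end{gather*}
Then accuracy $W_2(X,\pi)\le\epsilon/\sqrt m$ is reached in $O(N_*)$ iterations, each with $O(\log^2(1/\delta))$ evaluations and $O(d\log^3(1/\delta))$ further time.
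\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, every run splits into $O(K\Lambda_0+k\Lambda)$ consecutive blocks, each with $O(\Lambda^2)$ evaluations and $O(d\Lambda^3)$ further time. These are the iterations. Since $K\lesssim k_*$, we have $K\Lambda\lesssim k_*(\Lambda+\Lambda_0)\lesssim N_*$. So $\log(2dK\Lambda)\lesssim\log(dN_*)$, and the AM--GM inequality gives $k\lesssim k_*$. Hence there are $O(N_*)$ blocks. Also $\lambda_{\min}(A^\top A)\le\frac1d\sum_i|a_i|^2\le n\tau/d$ and $\tau/(mr^2)\lesssim k_*$. Therefore $\delta\lesssim\epsilon/\sqrt{dk_*}$, which gives $\Lambda\lesssim\log(1/\delta)$.
\end{proof}

\end{document}
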